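# A SHORT PROOF OF THE CONJUGACY THEOREM FOR CONVEX INTEGRALS

Claude

*Autonomous unpublished manuscript*

Rockafellar proved that a normal convex integrand on $R^n$ and its conjugate define mutually conjugate functionals on paired decomposable spaces over a $\sigma$-finite measure, provided each functional is finite somewhere. This note gives a short proof of that theorem, with normality understood in its original sense. One conjugacy formula comes from monotone convergence. The other follows from the first by Fatou's lemma and separation in $L^1$. The proof needs no measurable selection theorem, no proximation mappings, and no normality of the conjugate integrand.

Let $T$ be a measure space whose measure $dt$ is $\sigma$-finite, but not necessarily complete. Let $L$ and $L^*$ be real vector spaces of measurable functions from $T$ to $R^n$. We assume that $\langle u(t),v(t)\rangle$ is summable whenever $u\in L$ and $v\in L^*$, and we write $\langle u,v\rangle$ for its integral. A *convex integrand* is a function $f:T\times R^n\to(-\infty,+\infty]$ whose sections $f_t=f(t,\cdot)$ are convex. With it are associated the conjugate integrand

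$$f^*(t,y)=\sup_{x\in R^n}\{\langle x,y\rangle-f(t,x)\}$$

and the functionals

$$I_f(u)=\int_T f(t,u(t))\,dt,\qquad I_{f^*}(v)=\int_T f^*(t,v(t))\,dt .$$

The main theorem of Rockafellar's paper [7, Theorem 2] concerns a normal $f$ and decomposable $L$ and $L^*$ (the terms are defined in §§2 and 3). It says that, if each functional is finite somewhere, then

$$I_{f^*}(v)=\sup_{u\in L}\{\langle u,v\rangle-I_f(u)\}\qquad\text{for all } v\in L^*, \tag{1}$$

$$I_f(u)=\sup_{v\in L^*}\{\langle u,v\rangle-I_{f^*}(v)\}\qquad\text{for all } u\in L. \tag{2}$$

The usual proofs rest on two constructions. To get (1), one selects a near-maximizer of $\langle x,v(t)\rangle-f(t,x)$ measurably in $t$. To get (2), one shows that $f^*$ is again normal, so that the roles of $f$ and $f^*$ can be exchanged. In [7] both constructions depend on Moreau's theory of proximations (Lemmas 4–6 there), as does the measurability of $f(t,u(t))$. In the book of Rockafellar and Wets they are supplied by the theory of measurable set-valued mappings [8, Theorems 14.60 and 14.50]. Brief modern derivations, such as [6, §2.2], quote that theory.

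Both constructions are dispensed with here. For (1), we run through the countably many functions given by the definition of normality and keep the best value found so far at each $t$. For (2), we show by Fatou's lemma and separation that $I_f$ is a supremum of affine functions, whose constant terms are then controlled by (1). This reverses the customary order, in which the weak lower semi-continuity of $I_f$ is a consequence of the theorem. The only preparation required is the measurability of the integrands, which is read off from two explicit formulas.

The separate ideas have precedents. Pasting finitely many functions together and passing to a monotone limit is a familiar way to interchange infimum and integral; compare [5] and [2]. The closest result is that of Bùi and Combettes [1, Theorem 1.2]. They also start from a countable family, and they also need only the first of the two decomposability conditions. Our proof of (1) is a version of their argument in which a single recursion replaces the essential infima and auxiliary majorants. Formula (3) below occurs in the proof of [7, Lemma 3], and is reproved here. The use of Fatou's lemma for lower semi-continuity in $L^p$ is classical (see [3, Chapter 3]), and the comparison of a decomposable space with $L^1$ appears in [6, Lemma 2]. The contribution of this note is to combine these ideas so that neither construction is needed.

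Besides elementary integration theory, we use two textbook facts. The first is a form of the Hahn–Banach theorem [4, Chapter I, Proposition 3.1], and the second describes the dual of $L^1$ [9, Theorem 6.16]. A function is called *proper* if it has values in $(-\infty,+\infty]$ and is finite somewhere, and $L^1_n(E)$ denotes the Banach space of summable functions from $E$ to $R^n$.

(A) *Let $J$ be a proper lower semi-continuous convex function on a real normed space, and let $\beta$ be a real number less than $J(u)$. Then there is a continuous linear functional $\ell$ with $J(w)\ge\beta+\ell(w-u)$ for all $w$.*

(B) *If $E$ has finite measure, every continuous linear functional on $L^1_n(E)$ has the form $w\mapsto\int_E\langle w(t),b(t)\rangle\,dt$ with $b$ bounded and measurable.*

**2. Measurability of normal integrands.** Write $\operatorname{dom}F=\{x\mid F(x)<+\infty\}$. As in [7], a convex integrand $f$ is *normal* if every $f_t$ is proper and lower semi-continuous, and there is a countable family $U$ of measurable functions from $T$ to $R^n$ such that

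(i) $f(t,z(t))$ is measurable in $t$ for every $z\in U$;

(ii) for every $t$, the set $U_t=\{z(t)\mid z\in U\}$ meets $\operatorname{dom}f_t$ in a dense subset of $\operatorname{dom}f_t$.

The first lemma lets us replace infima over $R^n$ by infima over $U_t$.

LEMMA 1. *Let $F:R^n\to(-\infty,+\infty]$ be convex, and let $D\subset R^n$ be such that $D\cap\operatorname{dom}F$ is dense in $\operatorname{dom}F$. Then $\inf_D F=\inf_{R^n}F$.*

*Proof.* Suppose $F(x)<c<+\infty$. We must find a point of $D$ where $F<c$. Choose $x_0,\dots,x_d\in\operatorname{dom}F$ forming an affine basis of the affine hull $M$ of $\operatorname{dom}F$. For small $\lambda>0$, convexity gives $F<c$ at all the points $(1-\lambda)x+\lambda x_i$, and hence on the simplex they span. This simplex lies in $\operatorname{dom}F$ and has nonempty interior relative to $M$, so it meets $D$. ∎

LEMMA 2. *Let $f$ be a normal convex integrand, and let $w:T\to R^n$ be measurable. Then $f(t,w(t))$ and $f^*(t,w(t))$ are measurable in $t$, and*

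$$f^*(t,w(t))=\sup_{z\in U}\{\langle z(t),w(t)\rangle-f(t,z(t))\}. \tag{3}$$

*Proof.* Lemma 1, applied to $f_t-\langle\cdot,w(t)\rangle$ and $D=U_t$, gives (3). The right side of (3) is a countable supremum of measurable functions.

For $m=1,2,\dots$, let $f_m(t,x)$ equal $f(t,x)$ if $|x-w(t)|<1/m$, and $+\infty$ otherwise. The domain of $f_m(t,\cdot)$ is the intersection of $\operatorname{dom}f_t$ with an open ball, so Lemma 1 applies to it with $D=U_t$. By the lower semi-continuity of $f_t$, and then by that lemma,

$$f(t,w(t))=\sup_m\,\inf_{x\in R^n}f_m(t,x)=\sup_m\,\inf_{z\in U}f_m(t,z(t)).$$

Each $f_m(t,z(t))$ is measurable by (i), and therefore so is $f(t,w(t))$. ∎

**3. Conjugacy of the integrals.** In [7] a space of measurable functions is called *decomposable* if

(a) it contains all bounded measurable functions that are zero outside some set of finite measure;

(b) it is closed under multiplication by characteristic functions of sets of finite measure.

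Only (a) will be used.

THEOREM. *Let $L$ and $L^*$ satisfy* (a), *as they do if they are decomposable. Let $f$ be a normal convex integrand, and suppose that $f(t,u_0(t))$ and $f^*(t,v_0(t))$ are summable for some $u_0\in L$ and $v_0\in L^*$. Then $I_f$ on $L$ and $I_{f^*}$ on $L^*$ are well-defined proper convex functions, and each is the conjugate of the other; that is,* (1) *and* (2) *hold.*

*Proof.* The definition of $f^*$ gives

$$f(t,x)+f^*(t,y)\ge\langle x,y\rangle. \tag{4}$$

For $u\in L$ and $v\in L^*$, the functions $f(t,u(t))$ and $f^*(t,v(t))$ are measurable by Lemma 2. They have summable minorants, obtained from (4) with $y=v_0(t)$ and $x=u_0(t)$ respectively. Thus $I_f$ and $I_{f^*}$ are well-defined and proper, and they are convex because their integrands are. Integrating (4) gives $I_f(u)+I_{f^*}(v)\ge\langle u,v\rangle$, which is the inequality "$\ge$" in both (1) and (2). For the reverse inequalities, fix sets $T_1\subset T_2\subset\cdots$ of finite measure with union $T$.

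*Proof of* (1). Fix $v\in L^*$ and put $h(t,x)=\langle x,v(t)\rangle-f(t,x)$. List $U$ as a sequence $z_1,z_2,\dots$ in which every member occurs infinitely often. Starting from $u_0$, define

$$u_k(t)=\begin{cases}z_k(t)&\text{if } t\in T_k,\ \ |z_k(t)-u_0(t)|\le k\ \text{ and }\ h(t,z_k(t))>h(t,u_{k-1}(t)),\\ u_{k-1}(t)&\text{otherwise.}\end{cases}$$

By induction, $u_k-u_0$ is measurable, bounded by $k$, and zero outside $T_k$. Hence $u_k\in L$ by (a).

The sequence $h(t,u_k(t))$ is nondecreasing and bounded above by $f^*(t,v(t))$. Given $t\in T$ and $z\in U$, there is a $k$ with $z_k=z$, $t\in T_k$ and $|z(t)-u_0(t)|\le k$. For that $k$ we have $h(t,u_k(t))\ge h(t,z(t))$. So by (3) the sequence converges to $f^*(t,v(t))$ for every $t$. Since $h(t,u_0(t))$ is summable, monotone convergence yields

$$\langle u_k,v\rangle-I_f(u_k)=\int_T h(t,u_k(t))\,dt\ \longrightarrow\ I_{f^*}(v).$$

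This proves (1).

*Proof of* (2). Put

$$g(t,x)=f(t,x)-\langle x,v_0(t)\rangle+f^*(t,v_0(t)).$$

This function is convex and lower semi-continuous in $x$, and by (4) its values lie in $[0,+\infty]$. With $c=I_{f^*}(v_0)$, we have

$$I_g(w)=I_f(w)-\langle w,v_0\rangle+c\qquad\text{for all } w\in L. \tag{5}$$

Fix $u\in L$ and a real number $\beta<I_g(u)$. By monotone convergence, $\int_E g(t,u(t))\,dt>\beta$ for some $E=T_k$. Every member of $L$ is summable over $E$, because by (a) it can be paired with the functions that are constant on $E$ and zero elsewhere.

Consider the functional

$$J(w)=\int_E g(t,w(t))\,dt,\qquad w\in L^1_n(E).$$

It is well-defined by Lemma 2, and it is nonnegative, convex, and finite at the restriction of $u_0$. It is also lower semi-continuous. Indeed, if $w_j\to w$ in norm and $J(w_j)\le\alpha$, then a subsequence converges almost everywhere, and the lower semi-continuity of $g(t,\cdot)$ together with Fatou's lemma gives $J(w)\le\alpha$.

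Apply (A) to $J$ at the restriction of $u$, and represent $\ell$ by a bounded measurable $b$ as in (B). Extended by zero outside $E$, the function $b$ belongs to $L^*$ by (a). Since $g\ge0$,

$$I_g(w)\ge J(w|_E)\ge\beta+\langle w-u,b\rangle\qquad\text{for all } w\in L.$$

Set $v=v_0+b\in L^*$. In view of (5), the last inequality reads

$$\langle w,v\rangle-I_f(w)\le\langle u,b\rangle+c-\beta\qquad\text{for all } w\in L.$$

By (1), the supremum of the left side is $I_{f^*}(v)$. Therefore

$$\langle u,v\rangle-I_{f^*}(v)\ge\beta+\langle u,v_0\rangle-c .$$

As $\beta$ increases to $I_g(u)$, the right side tends to $I_f(u)$ by (5), whether this value is finite or infinite. This proves (2). ∎

REMARK. Later treatments define normality by the measurability of the epigraph of $f_t$ as a set-valued function of $t$. For proper lower semi-continuous convex integrands the two definitions agree [8, Chapter 14], but producing $U$ from the later definition does take a selection theorem. That equivalence is not used above, since $U$ is part of the hypothesis of the theorem in [7].

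# REFERENCES

1. M. N. Bùi and P. L. Combettes, *Interchange rules for integral functions*, arXiv:2305.04872.

2. J.-P. Chancelier, M. De Lara and B. Tran, *Minimization interchange theorem on posets*, arXiv:2107.05903.

3. C. Clason and T. Valkonen, *Introduction to Nonsmooth Analysis and Optimization*, arXiv:2001.00216.

4. I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*, North-Holland, Amsterdam, 1976.

5. F. Hiai and H. Umegaki, *Integrals, conditional expectations, and martingales of multivalued functions*, J. Multivariate Anal. **7** (1977), 149–182.

6. T. Pennanen and A.-P. Perkkiö, *Duality in convex stochastic optimization*, arXiv:2205.02045.

7. R. T. Rockafellar, *Integrals which are convex functionals*, Pacific J. Math. **24** (1968), 525–539.

8. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

9. W. Rudin, *Real and Complex Analysis*, 3rd ed., McGraw-Hill, New York, 1987.
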